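# Dominance under Generic Preferences over Sets of Structured Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic preference specification ranks sets of attributed items by how many items of various kinds they contain, without reference to the items currently available. We ask whether one can decide if such a specification prefers one given set to another. We consider acyclic CP-nets and TCP-nets over Boolean and integer-valued counting properties. We read their statements as comparisons between actual sets, and close these comparisons under transitivity. For CP-nets the resulting dominance problem is Ackermann-complete. With a single importance arc it is undecidable, even when both sets consist of one item. The cause is a pattern of two consecutive arcs: without the pattern dominance is decidable, and one occurrence of any of its six forms suffices for undecidability. If properties may compare two counts, both lower bounds persist with two attributes and atomic formulas, and with one attribute and one connective per property. With one attribute and atomic formulas, the problem is in PSPACE.

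## 1. Introduction

Two queries are usually put to a preference model. Optimization asks for a best alternative, and dominance asks whether one given alternative is preferred to another. A system needs the second query when it has to justify a recommendation, or tell a user that her own proposal can be improved.

Binshtok, Brafman, Domshlak, and Shimony (2009) studied optimization when the alternatives are sets of items described by attributes. Their user names some properties of sets, such as the number of sports articles in a newspaper, or whether local stories outnumber foreign ones. She then states preferences over these properties, for example by an acyclic TCP-net. The specification is *generic*: it is written once and applied to any pool of items.

Dominance for these specifications appears not to have been examined, and genericity gives it an unusual character. Each statement compares two sets that agree on nearly all properties. To compare two very different editions of a newspaper, we must link them by a chain of intermediate editions. These may use articles that occur in neither edition, and nothing in the specification limits their number. How many articles may be needed, and can we tell whether a chain exists at all?

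One would expect a mild answer. Over finite domains, dominance is in PSPACE even for cyclic CP-nets (Goldsmith, Lang, Truszczyński, & Wilson, 2008), and it is polynomial for binary tree-shaped nets (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004). The nets considered here are acyclic, and so they are always consistent.

In this work we show that, with integer-valued properties, the number of items needed has no primitive recursive bound, already for forest-shaped CP-nets. For acyclic nets with one importance arc it has no computable bound. We also identify the cause of undecidability. Call an importance arc *driving* if it leaves an integer-valued property. A *trigger* is a driving arc followed by an arc that is not driving. Table 1 summarizes the results, where $a$ bounds the number of attributes and $k$ the number of connectives in a property.

| | No trigger (includes all CP-nets) | Triggers allowed |
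|---|---|---|
| $a=1$ and $k=0$ | in PSPACE | in PSPACE |
| $a\ge2$ or $k\ge1$ | Ackermann-complete | undecidable |

Table 1: Dominance for acyclic nets over the property language of Section 2.1, with chains passing through actual sets.

## 2. Comparing Item Sets

### 2.1 Set Properties and Nets

Items are described by finitely many attributes with finite domains. A *type* is an assignment to all the attributes. A set is finite and may contain any number of items of each type. For a propositional formula $\varphi$ over attribute values, $|\varphi|$ denotes the number of items in the set that satisfy $\varphi$.

We use the properties of Binshtok et al. (2009). A *count* is an integer-valued property $|\varphi|$. A *test* is a Boolean property, either a threshold $\langle|\varphi|\ \mathrm{REL}\ c\rangle$ or a comparison $\langle|\varphi|\ \mathrm{REL}\ |\psi|\rangle$, where REL is one of $=,\ne,<,\le,>,\ge$. The *profile* of a set is its vector of property values.

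A *net* on $m$ properties has two components.

- Each property $P$ has a *table*, which is a Boolean combination of tests of the net and of comparisons of counts of the net with constants. Higher values of $P$ are preferred when the table holds, and lower values otherwise, with *true* regarded as higher than *false*. The properties mentioned in the table are the *parents* of $P$, and a *CP arc* leads from each of them to $P$.
- An *importance arc* $P\rhd Q$ says that $P$ is unconditionally more important than $Q$.

Throughout the paper, the graph formed by all the arcs is acyclic. A *CP-net* is a net without importance arcs.

### 2.2 Generic Dominance

There is a *step* from a set $S'$ to a set $S$ if some property $P$ has a better value on $S$ than on $S'$, and all other properties agree, except possibly one property $Q$ with $P\rhd Q$. These are the comparisons between sets given in Section 2.2 of Binshtok et al. (2009). We say that $S$ *dominates* $S'$ if a nonempty chain of steps leads from $S'$ to $S$. Steps depend only on profiles, so within a chain we may freely exchange a set for another with the same profile.

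Order the properties topologically, and compare two profiles at the first property on which they differ, using its table. This defines a strict total order on profiles, and every step goes up in it. Hence dominance is irreflexive, and it is the least strict partial order on sets that respects the statements. Moreover, a subset of a pool whose profile is highest in this total order is dominated by no subset of that pool. Finding *some* optimal subset therefore requires no dominance testing.

For example, suppose a reader wants both $|\text{sport}|$ and $|\text{local}|$ to be high. Let $S$ consist of a local sports article, and $S'$ of an article that is neither. No chain links them within the pool $S\cup S'$. A foreign sports article provides the missing link, so $S$ dominates $S'$.

One could instead let chains pass through arbitrary vectors of property values. This reading asserts comparisons that do not follow from the statements about sets. Suppose every article has exactly one of three topics, and the reader wants each of $|1\vee2|$, $|1\vee3|$ and $|2\vee3|$ to be high. The vector $(1,1,0)$ is better than $(0,0,0)$, but no step leaves the empty set, because no set has exactly one positive count. Our results concern chains of actual sets only.

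## 3. Complexity Analysis

Let $F_0(s)=s+1$, let $F_{r+1}(s)$ be the result of applying $F_r$ to $s$ a total of $s+1$ times, and let $F_\omega(s)=F_s(s)$. A bound is *Ackermannian* if it is $F_\omega$ of a primitive recursive function of the input size. Ackermann-completeness refers to the class of problems solvable in Ackermannian time, under primitive recursive reductions. Complete problems have no primitive recursive algorithm (Schmitz, 2016).

A trigger is a path through three properties $P,Q,R$, where $P$ is a count, $P\rhd Q$, and the arc from $Q$ to $R$ is not driving. It has six forms. In four of them the second arc is a CP arc, and each of $Q,R$ is a count or a test. In the other two, $Q$ is a test, $Q\rhd R$, and $R$ is a count or a test.

### 3.1 Ackermann-Hard and Undecidable Classes

Our reductions start from Petri nets. A transition $t$ removes one token from each place in a nonempty set $\mathrm{pre}(t)$, and then adds one to each place in a set $\mathrm{post}(t)$. It may have one *inhibitor*, a place that must be empty for $t$ to fire. The *emptying problem* asks whether the empty marking is reachable from a single token on a given place $p_0$.

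By using one place for each counter and each control state, this problem expresses whether a counter machine started with zero counters can halt with zero counters. It is therefore Ackermann-hard without inhibitors (Czerwiński & Orlikowski, 2021; Leroux, 2021) and undecidable with them (Minsky, 1967).

**Theorem 1.** *Dominance is Ackermann-hard for CP-nets. This holds even if there is one attribute, every property has at most one parent, the only tests are three thresholds, and both sets are singletons.*

*Proof.* We first restate the emptying problem so that quantities only grow, and grow one at a time. We allow inhibitors in this part, for later use.

A *dial* of length $\ell\ge3$ has a reading $r\in\mathbb N$. Its *position* is $r\bmod\ell$, and its number of *turns* is $\lfloor r/\ell\rfloor$. Each place $p$ gets two dials $u_p,v_p$ of length 3, which record tokens produced and tokens consumed. Put
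$$M(p)=\mathrm{turns}(u_p)-\mathrm{turns}(v_p).$$

For a transition $t$, list $v_p$ three times for each $p\in\mathrm{pre}(t)$, and then $u_p$ three times for each $p\in\mathrm{post}(t)$. Let $h$ be the length of this list. Let $s_j$ be the vector of positions of the place dials after the first $j$ entries are advanced from zero, so that $s_0=s_h=0$. The transition also gets its own dial, of length $h+1$.

Write $(t,j,s)$ for the position vector that has dial $t$ at $j$, the other transition dials at 0, and the place dials at $s$. The *admissible* position vectors are $0$ and
$$(t,j,s_{j-1}),\quad(t,j,s_j)\qquad\text{for all } t \text{ and } 1\le j\le h .$$

A *setting* gives a reading to every dial, such that the position vector is admissible and $M\ge0$. In the *initial* setting $u_{p_0}$ reads 3 and all other dials read 0. A setting is *final* if its position vector and $M$ are both zero. A *move* passes from one setting to another by raising one reading by one. If $t$ has an inhibitor $p$, a move of dial $t$ from position 0 also requires $M(p)=0$.

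**Lemma 1.** *A final setting is reachable by moves from the initial one if and only if the Petri net can be emptied. This remains so if we may also pass between settings by turning a transition dial back from position 1 to position 0.*

*Proof.* The entries of $s_j$ sum to $j$ modulo 3. In particular, any three consecutive vectors $s_j$ are distinct.

From position vector $0$, the only moves lead to some $(t,1,s_0)$. From $(t,j,s_{j-1})$, dial $t$ cannot advance, since $s_{j-1}$ is not admissible at its next position. The only move thus leads to $(t,j,s_j)$. From there no place dial can advance, since the result would have to be $s_{j-1}$, which has the wrong sum. The only move thus advances dial $t$. No other transition dial can move in the meantime.

A sequence of moves therefore works through the lists of transitions, one list at a time. The list of $t$ lowers $M$ on $\mathrm{pre}(t)$ and then raises it on $\mathrm{post}(t)$. It can be completed exactly when $t$ is enabled. Turning back is possible only from $(t,1,s_0)$, and it restores the preceding setting. □

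We *display* a dial of length $\ell$ by $\ell$ counts. The reading $\ell n+j$, with $0\le j<\ell$, is displayed by giving the first $j$ counts the value $n+1$ and the others the value $n$. Two displays differ in exactly one count if and only if the readings differ by one. The count then changes in the same direction as the reading.

Now take a Petri net without inhibitors. The single attribute has the values in Table 2. The formula of each dial count is the disjunction of the values that contribute to it.

| Value | Contributes to |
|---|---|
| $\mathit{token}_p$ | all counts of $u_p$ |
| $\mathit{spent}_p$ | all counts of $u_p$ and of $v_p$ |
| $\mathit{turn}_t$ | all counts of dial $t$ |
| $\mathit{pointer}_s$, for admissible $s\ne0$ | the first $j$ counts of each dial that has position $j$ in $s$ |
| $\mathit{unit}_c$, for each dial count $c$ | $c$ only |
| $\mathit{hold}$, $\mathit{free}$ | no dial count |

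Table 2: Item types in the proof of Theorem 1.

Omitting a subscript denotes the disjunction over all subscripts. The tests are
$$T_0=\langle|\mathit{pointer}|\le1\rangle,\qquad T_1=\langle|\mathit{token}\vee \mathit{pointer}\vee \mathit{hold}|=0\rangle,\qquad T_2=\langle|\mathit{unit}\vee \mathit{free}|\ge1\rangle .$$
Both $T_0$ and $T_1$ are preferred true. The test $T_2$ is preferred true exactly when $T_1$ is true. Each dial count is preferred higher exactly when $T_2$ is false. Let $S'=\{\mathit{token}_{p_0}\}$ and $S=\{\mathit{free}\}$.

If $T_0$ is true and $T_2$ is false on a set, its counts display a setting, in which $M(p)$ is the number of items $\mathit{token}_p$. Every setting arises in this way, and $S'$ displays the initial one.

Suppose a chain leads from $S'$ to $S$. The test $T_0$ is true throughout, and at some step $T_1$ becomes true. Up to and including this step, $T_2$ is false. Every earlier change of a dial count is therefore a move. When $T_1$ becomes true, the set has no token and no pointer, so it displays a final setting. By Lemma 1, the Petri net can be emptied.

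Conversely, take a sequence of moves that reaches a final setting. Add a $\mathit{hold}$ item to $S'$, which preserves its profile. While this item is present, every move is a step. At the end, remove it, which improves $T_1$. Then add a $\mathit{free}$ item, which improves $T_2$. Replace the remaining items by units that give the same counts, and remove the units one at a time. This chain ends at $S$. □

In a CP-net, a test can change only a bounded number of times along a chain. A driving arc removes this limit, and a trigger allows the rest of the net to use the repeated changes.

**Theorem 2.** *Fix any of the six forms of trigger. Dominance is undecidable for nets that have exactly one driving arc and exactly one trigger, of that form. This holds even if there is one attribute, all tests are thresholds, and both sets are singletons. For the four forms ending in a CP arc, the driving arc can be the only importance arc.*

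*Proof.* Apply the preceding construction to a Petri net with inhibitors. Add values $\mathit{tick}$, $q$, $r$, and $\mathit{veil}_p$ for every place $p$. Add the following properties.

- The count $C=|\mathit{tick}|$ is preferred higher exactly when $T_2$ is false.
- The property $Q$ is $|q|$ or $\langle|q|\ge1\rangle$, as the form requires. It is preferred higher, and $C\rhd Q$.
- The property $R$ is $|r|$ or $\langle|r|\ge1\rangle$. Say that $Q$ or $R$ is *on* if it is nonzero or true. If the trigger ends in a CP arc, $R$ is preferred higher exactly when $Q$ is on. Otherwise $R$ is preferred higher, and $Q\rhd R$.
- The test $Z_p=\langle|\mathit{token}_p\vee \mathit{veil}_p\vee \mathit{free}|=0\rangle$ is preferred true exactly when $R$ is off.

Finally, if $t$ has inhibitor $p$, the first count of dial $t$ is now preferred higher exactly when $T_2$ is false and $Z_p$ is true. The net is acyclic, and its only trigger is $C,Q,R$. The sets $S$ and $S'$ are as before.

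Consider a chain from $S'$ to $S$, up to the step at which $T_1$ becomes true. The dial counts still display settings and change one at a time. If $t$ has inhibitor $p$, moving dial $t$ from position 0 raises its first count. This requires $Z_p$, and hence $M(p)=0$. Lowering that count only turns the dial back from position 1 to position 0. By Lemma 1, the Petri net can be emptied.

For the converse, observe that while $T_2$ is false we can switch $Q$ on or off at will, by adding a tick in the same step. We can therefore also switch $R$ at will. With a CP arc, we set $Q$ to the desired state and let $R$ follow. With an importance arc, we switch $Q$ off, and then improve $Q$ while setting $R$.

Begin by switching $R$ on and adding the veils one at a time, so that every $Z_p$ is false. Carry out the moves as in Theorem 1. When a transition with inhibitor $p$ is to start, $p$ is empty. Switch $R$ off and remove $\mathit{veil}_p$, which improves $Z_p$. Make the first move of the transition, switch $R$ on, and restore the veil.

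At the final setting, switch $R$ and then $Q$ off, remove $\mathit{hold}$, and add $\mathit{free}$. The veils can now be dropped without changing the profile. Lower the dial counts and $C$ to zero as before. □

These reductions also answer our question about the number of items. In addition, they show that recognizing an optimal subset can be far harder than finding one.

**Corollary 1.** *The least size of a pool containing a chain between two comparable singletons has no primitive recursive bound for the nets of Theorem 1, and no computable bound for those of Theorem 2. Deciding whether a given subset of a two-item pool is dominated by another subset of that pool, with chains allowed to leave the pool, is Ackermann-hard and undecidable, respectively.*

*Proof.* A bound on the pool would allow exhaustive search. For the second claim, use the pool $S\cup S'$. Every subset other than $S'$ satisfies $T_1$ or $T_2$. A chain from $S'$ to any of them must therefore make $T_1$ true, which is possible only if the Petri net can be emptied. □

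The formulas used so far are long disjunctions. With comparisons, they can be made very short.

**Theorem 3.** *When comparison tests are allowed, dominance is Ackermann-hard for CP-nets, and undecidable for nets with one trigger of any given form, under each of the following restrictions: (i) $a=1$ and $k=1$; (ii) $a=2$ and $k=0$.*

*Proof.* An isolated test that starts at its preferred value keeps this value along every chain. Such tests let us impose permanent constraints.

(i) For each disjunction $\tau_1\vee\dots\vee\tau_n$ in the preceding nets, put $\sigma_1=\tau_1$ and add new attribute values $\sigma_2,\dots,\sigma_n$. Impose $\langle|\sigma_{j-1}\vee\tau_j|=|\sigma_j|\rangle$ for $2\le j\le n$, and replace the disjunction by $\sigma_n$. Each old set extends in exactly one way to a set that satisfies these constraints, and the extension preserves its profile. Extend $S$ and $S'$ accordingly.

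(ii) Two attributes can represent variables $z_i\in\mathbb N$ that are subject to one homogeneous linear equation. Write the equation as $\sum\alpha_iz_i=\sum\beta_iz_i$ with positive integer coefficients. Give $z_i$ its own $\alpha_i$ values of the first attribute and $\beta_i$ values of the second, and constrain all these values to occur equally often. Frequencies for two attributes come from a set exactly when their totals agree, and this is the given equation. It therefore suffices to build the nets from one equation, using properties that mention a single variable or compare two variables.

The variables are the dial counts $c_1,\dots,c_N$, together with auxiliary variables $y,e,f,f',g_0$ and $g_p$ for each place $p$. The auxiliary variables are not themselves properties. Let $c_j^*$ be the last count of the dial containing $c_j$, and let $u_p^*,v_p^*$ be the last counts of $u_p,v_p$. With $H=(N+1)^{N+1}$, the equation is
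$$\sum_{j=1}^N\bigl(H+(N+1)^j\bigr)(c_j-c_j^*)=y+e. \tag{1}$$
Let $Y$ be the finite set of values that the left side takes on displays of settings. We impose that the counts of each dial are nonincreasing, and that
$$y\in Y,\qquad f\ge e,\qquad g_0\ge y,\qquad g_p\ge u_p^*\ge v_p^* .$$
The constraint $y\in Y$ takes finitely many thresholds.

We claim that if $e=0$, the counts display a setting. Put $\delta_j=c_j-c_j^*\ge0$. The left side of (1) equals its value at the 0/1 vector $\delta'$ of some setting. That value is less than $H(1+\sum\delta'_j)$, so $\sum\delta_j\le N$. Reducing modulo $H$ and comparing digits in base $N+1$ gives $\delta=\delta'$. The constraints $u_p^*\ge v_p^*$ give $M\ge0$, which proves the claim.

We replace the three tests of Theorem 1 as follows.

- The test $A=\langle f'\ge1\rangle$ is preferred true.
- The tests $E_0=\langle g_0=0\rangle$ and $E_p=\langle g_p\le v_p^*\rangle$ are preferred true exactly when $A$ is false.
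- The test $T_2=\langle f\ge1\rangle$ is preferred true exactly when all the $E$-tests are true.

The dial counts keep their tables. The set $S'$ displays the initial setting, with all these tests false. The set $S$ has all dial counts zero, $A$ and $T_2$ true, and the $E$-tests false.

Until $T_2$ first becomes true we have $e=0$, so changes of dial counts are moves. Just before that step all the $E$-tests hold, so the setting is final.

Conversely, carry out the moves with $g_0=y+1$ and $g_p=u_p^*+1$. At the final setting, make the $E$-tests true one at a time. Then make $T_2$ and $A$ true, and make the $E$-tests false again. From now on keep $y=0$, choose $e$ to satisfy (1), and keep $f=e+1$, $g_0=1$ and $g_p=u_p^*+1$. Set the counts to zero one at a time, beginning with the dials $v_p$, and treating each dial from its last count to its first. This reaches $S$.

For undecidability, add variables for $C,Q,R$, all zero in both sets. Use $Z_p=\langle g'_p\le v_p^*\rangle$, false in both sets, where $g'_p$ is a new variable constrained by $g'_p\ge u_p^*$. The proof of Theorem 2 applies, with $g'_p-u_p^*$ in the role of the veil. The reduction has exponential size, which is sufficient for both claims. □

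### 3.2 Decidable Classes

#### 3.2.1 One Attribute and Atomic Formulas

**Theorem 4.** *If $a=1$ and $k=0$, dominance is in PSPACE, with or without triggers.*

*Proof.* Represent a set by the multiplicities of its types. Let $\kappa$ bound all constants in the net and all multiplicities in $S$ and $S'$. Whether two vectors form a step depends only on the order relations among their entries and the integers $0,\dots,\kappa$.

Allow entries above $\kappa$ to be rational. This does not change the answer, since the finitely many such values in a chain can be replaced by integers in the same order. Two vectors with the same order pattern now differ by an order automorphism of the rationals above $\kappa$. Hence it suffices to search over order patterns. These have polynomial size, and a step is checked by guessing the joint pattern of two vectors. The result follows from Savitch's theorem. □

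#### 3.2.2 Nets without Triggers

**Theorem 5.** *If a net has no trigger and $S$ dominates $S'$, then some chain from $S'$ to $S$ lies in a pool of Ackermannian size. Hence dominance is Ackermann-complete for nets without triggers, and also for CP-nets.*

*Proof.* We translate chains into runs of a *counter system*. This is a finite directed multigraph with $n$ integer counters, whose edges add vectors from $\{-1,0,1\}^n$. Each state has a *box*, which is a product of $n$ possibly infinite intervals, and a set of counters that must be nonzero there. States in the same strongly connected component have the same box. A *run* is a walk along which the counters always meet the requirements of the current state.

The *size* $s\ge2$ of an instance bounds $n$, the numbers of states and edges, and the absolute values of the finite endpoints and of the initial and target counter values. The following lemma is proved in Section 4.

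**Lemma 2.** *If a counter system has a run from the initial to the target configuration, it has one of length at most $F_{4n+O(1)}(s)$.*

Call a property *driven* if a driving arc enters it. Since there is no trigger, every arc that leaves a driven property is driving. Thus driven properties are not parents, and no arc leaves a driven test. An arc that enters an undriven property comes from an undriven property, and if it is an importance arc, it comes from a test.

Let $\kappa\ge0$ bound the constants in the tables. The *mode* of a set records the values of the undriven tests, and the values of the undriven counts truncated at $\kappa+1$. The mode determines the preferred direction of every property.

A chain consists of at most $(\kappa+2)^m$ stretches of constant mode. To see this, order the undriven properties topologically, and consider a stretch on which the first $j-1$ entries of the mode are constant. In it, the $j$-th property has a fixed preferred direction. It can change only by improving, since any other change requires an earlier test to flip. Its entry therefore divides the stretch into at most $\kappa+2$ parts.

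Fix a chain from $S'$ to $S$, with successive modes $\mu_1,\dots,\mu_r$. Represent sets by vectors $x$ of multiplicities. Every test, and its negation, has one of the forms $\ell(x)\ge0$, $\ell(x)=0$ or $\ell(x)\ne0$, where $\ell$ is affine with integer coefficients. Use one counter for each such $\ell$, for each count, and for each entry of $x$. The condition that $x$ is nonnegative and has mode $\mu_j$ then consists of a box and some nonzero requirements. Create a state $q_j$ that carries them.

We now attach gadgets for steps from $q_j$ to $q_j$ and from $q_j$ to $q_{j+1}$. Fix the improved property $P$ and the less important property, if any, that may change with it. If $P$ is a driven test, we require only that it does not get worse. As no arc leaves $P$, this adds only changes that preserve the profile.

For a step from $x$ to $x'$, the two modes settle all conditions on undriven tests, and we discard choices that violate them. The conditions on counts are linear in $x'-x$. The conditions on driven tests all have the form "if $B(x)$ then $B(x')$", where $B$ is a test or its negation. They can be restated as follows.

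- If $B$ is $\ell=0$: either $\ell(x)\ne0$ or $\ell(x')=\ell(x)$.
- If $B$ is $\ell\ne0$: either $\ell(x')\ne0$ or $\ell(x')=\ell(x)$.
- If $B$ is $\ell\ge0$: when the counter moves monotonically by units from $\ell(x)$ to $\ell(x')$, it is nonzero before every decrement.

Branch over these alternatives, and over the sign of the change of each counter. In each branch, the vectors of absolute changes form a Presburger-definable subset of $\mathbb N^n$. Such a set is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_d$ (Ginsburg & Spanier, 1966), of primitive recursive size.

For each member of the union, build a path that adds $b$, followed by loops that add the $p_i$. They change one counter at a time by one unit, with the chosen signs. Put the nonzero requirements on separate states at the entry, at the exit, and before the relevant decrements. Gadgets from $q_j$ to itself carry the box of $q_j$. This excludes no step, because each counter moves monotonically between two values in its interval. Gadgets from $q_j$ to $q_{j+1}$ carry the box $\mathbb Z^n$.

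The resulting counter system has primitive recursive size, and our chain gives a run from $S'$ at $q_1$ to $S$ at $q_r$. Conversely, every such run gives a chain once the changes that preserve the profile are omitted. By Lemma 2 there is a run of Ackermannian length $L$. Every set along it has at most $|S'|+L$ items, so that many items of each type form a sufficient pool.

Exhaustive search in this pool decides dominance. Hardness is Theorem 1. □

## 4. Bounding Runs of Counter Systems

We prove Lemma 2 by the decomposition method of Mayr (1984), Kosaraju (1982), and Lambert (1992). We use the dimension argument of Leroux and Schmitz (2019) and their adaptation of the induction of Rackoff (1978). Extra work is needed for counters that change sign while subject to nonzero requirements. Notation in this section is independent of Section 3.1.

### 4.1 Factoring a Run

Fix a run $\rho$. A *piece* is a contiguous part of $\rho$, together with a box that contains its counter vectors and lies within the boxes of its states. The vertices of its *graph* are the combinations, occurring in the piece, of a state and the values of the counters whose interval is finite. Its edges are those that the piece traverses.

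A *block* is a piece whose graph is strongly connected. Write $\Delta\beta$ for the total effect of a walk $\beta$, and let $V$ be the rational span of the effects of closed walks in the graph. The *rank* of the block is $\dim V$ plus the number of counters whose interval is $\mathbb Z$. A piece whose graph has $\nu$ vertices splits into at most $\nu$ blocks, by cutting between strongly connected components. Passing to a part of a piece, or to a smaller box, never enlarges $V$.

A *factorization* writes $\rho$ as a sequence of blocks joined by single edges. Its size is the maximum of $s$, the number of blocks, and the absolute values of the finite endpoints. We call a quantity *small* if it is bounded by a fixed primitive recursive function of this size. Cutting $\rho$ first between the components of the system, and then as above, gives a factorization of size primitive recursive in $s$.

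**Lemma 3.** *Given a factorization, either there is a run of small length with the same endpoints as $\rho$, or one block can be replaced by blocks of lower rank so that the new factorization has small size.*

Lemma 2 follows. Let $g=F_c$ bound the functions in Lemma 3 and the size of the first factorization. Let $G_r(s)$ bound the size reached from size $s$ by replacing only blocks of rank less than $r$, so that $G_0(s)=s$. If only blocks of rank at most $r$ are replaced, then at most $s$ replacements concern rank $r$. Hence
$$G_{r+1}(s)\le (G_r\circ g)^{s}\bigl(G_r(s)\bigr).$$
By induction, $G_r\le F_{c+2r}$. The process terminates because the multiset of ranks decreases. Ranks are at most $2n$, so it ends with a run of length at most $F_{4n+O(1)}(s)$.

The rest of this section proves Lemma 3.

### 4.2 Refining a Factorization

Suppose a block has a closed walk with positive effect on counter $i$. Then it has a simple cycle with positive effect, and hence a small closed walk with positive effect at every vertex. The same holds for negative effects. Choose a small common multiple $M$ of all these effects. Whenever the corresponding sign occurs, each vertex then has a small closed walk with effect exactly $M$, or $-M$, on counter $i$. We call these walks *$M$-loops*.

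Give each block unknowns $x$, $y$ and $\pi\ge0$, for its entry vector, exit vector, and edge multiplicities. Require that:

- $x$ and $y$ lie in the box, and $y=x+\Delta\pi$;
- $\pi$ satisfies the flow equations of a walk from the entry vertex to the exit vertex;
- consecutive blocks fit their joining edge, and the endpoints are those of $\rho$.

This defines a polyhedron, in which $\rho$ gives an integer point $w$. The polyhedron is the sum of a small polytope and a cone generated by a small number of small integer vectors (Schrijver, 1986). Subtracting suitable multiples of $M$ times these generators from $w$ gives a small integer point $w_0\equiv w\pmod M$ of the polyhedron.

A counter is *moving* in a block if it is nonzero on some vector of $V$. Consider the following linear forms: all the unknowns, and the form $x_{i'}-\lambda x_i$ for every block and every two moving counters that satisfy $v_{i'}=\lambda v_i$ on $V$. Choose a small positive integer combination $h$ of the generators, divisible by $M$, such that each of these forms vanishes on $h$ only if it vanishes on the whole cone. This is possible because a nonzero polynomial of degree $d$ cannot vanish on a grid with $d+1$ points per side. We obtain:

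(∗) *For every $t\in\mathbb N$, the point $w_0+th$ lies in the polyhedron and is congruent to $w$ modulo $M$. A listed form that vanishes on $h$ has the same small value at $w$ and at $w_0+th$.*

For a given block, write $(x,\pi,y)$ and $(\hat x,\hat\pi,\hat y)$ for its parts of $w_0$ and $h$. Two counters as above are *tied* if $\hat x_{i'}=\lambda\hat x_i$. For tied counters, the quantity $z_{i'}-\lambda z_i$ along a walk from $x+t\hat x$ depends only on the current vertex, and has the same value as in $\rho$.

We can therefore choose a small $b$, exceeding the absolute values of all finite endpoints, such that $|z_i|>b$ makes every counter tied to $i$ nonzero. A value is *far* if it lies in the counter's interval and has absolute value greater than $b$. A far value, and every value beyond it, is allowed at every vertex.

Let $K$ be a small number, large enough for the requirements in Section 4.3. These depend only on the data chosen so far. We refine a block in three cases, splitting the resulting pieces into blocks each time.

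1. *The vector $\hat\pi$ vanishes on some edge.* By (∗), $\rho$ uses such edges a small number of times. Cut at each use. The closed walks on the remaining edges span a proper subspace of $V$. Otherwise, a closed walk $\gamma$ through all edges would have the same effect as a rational combination $\theta$ of closed walks on the remaining edges. Replacing $\hat\pi$ by $\hat\pi+\varepsilon(\gamma-\theta)$, for sufficiently small $\varepsilon>0$, would give a point of the cone that is positive on all edges of the block. This contradicts the choice of $h$.

2. *A moving counter stays within $[-K,K]$.* Intersect its interval with $[-K,K]$. The counter is no longer moving, so $\dim V$ drops.

3. *A counter with interval $\mathbb Z$ never passes from $K$ to $-K$.* Cut before its first value of at least $K$, if there is one. The two parts, one of which may be empty, fit the intervals $(-\infty,K]$ and $[-K,\infty)$. A counter that never passes from $-K$ to $K$ is treated symmetrically.

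In each case the rank drops and the new size is small.

### 4.3 Building a Short Run

Suppose none of the three cases applies. For each block we find a small $D$ and, for all $t$ beyond a small bound, a run from $x+tD\hat x$ with edge multiplicities $\pi+tD\hat\pi$. Taking the same value of $tD$ in all blocks and concatenating then proves Lemma 3.

Fix a block with $\nu$ vertices and entry vertex $p$. A counter that is not moving causes no difficulty. If $\hat x_i=0$, it has at every vertex the value that it has in $\rho$, and otherwise it is far for large $t$. We may thus assume that the block has an edge. We identify walks with their edge multiplicities when adding them. By Euler's theorem, an integer circulation that is positive on all edges is a closed walk at $p$.

**Making the counters large.** Let $I$ be the set of moving counters with $\hat x_i=0$. They start as in $\rho$, where each of them exceeds $K$ in absolute value at some time.

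Given $T\ge b$, put $K_0=T$, $L_0=\nu$, and
$$K_{j+1}=K_j+L_j,\qquad L_{j+1}=\nu(2K_{j+1}+1)^{j+1}+L_j .$$
Suppose a walk respects the requirements on some $j$ counters, each of which exceeds $K_j$ in absolute value somewhere. We claim that some walk of length at most $L_j$, from the same start, respects these requirements and ends at $p$ with all $j$ absolute values above $T$.

For $j=0$ this is strong connectivity. For $j+1$ counters, stop when one of them first exceeds $K_{j+1}$. Shorten this prefix by removing repetitions of the vertex and the $j+1$ values. Then apply the induction hypothesis to the other counters on the rest of the walk. The first counter subsequently changes by at most $L_j$, so it stays beyond $T$. This proves the claim.

Thus, if $K\ge K_n$, a small closed walk $\alpha$ at $p$ takes all counters of $I$ beyond $T$. If $T\ge\max|x_i|$, the effect of $\alpha$ on each of them has the sign of its final value. A large multiple of $\alpha$ plus a closed walk through all edges is then a positive circulation with these signs.

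Solvable integer linear systems have small solutions. So there is such a circulation $u$ of length at most $U$, where $U$ is small and depends only on the graph. Take $T=b+U+\nu+\max_i(|x_i|+|y_i|)$. Then $\alpha u^t$ respects the requirements on $I$ for every $t$.

Apply the same argument backward from the exit, to the moving counters with $\hat y_i=0$. It gives a small walk $\omega$ from $p$ to the exit vertex and a small closed walk $u'$ at $p$. The walk $u'^{\,t}\omega$ that ends at the values $y_i$ respects their requirements, and $u'$ moves each of them toward zero.

**Separating the sign changes.** Put
$$\gamma=D\hat\pi-u-u',\qquad \xi=D\hat x+\Delta u,\qquad \eta=D\hat y-\Delta u' ,$$
so that $\Delta\gamma=\eta-\xi$. Choose $D$ large enough that $\gamma$ is positive on all edges, and that $\xi_i$ and $\eta_i$ have the signs of $\hat x_i$ and $\hat y_i$ whenever those are nonzero. For every moving counter, large multiples of $\xi_i$ and of $\eta_i$ are then far.

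Say that counter $i$ *crosses* if $\xi_i\eta_i<0$. Its interval is then $\mathbb Z$, and we put $\tau_i=\xi_i/(\xi_i-\eta_i)\in(0,1)$. We arrange that two crossing counters with $\tau_i=\tau_{i'}$ are tied.

The equality $\tau_i=\tau_{i'}$ says that $f(\xi)=0$, where $f(z)=\eta_{i'}z_i-\eta_iz_{i'}$. If $f$ vanishes on $V$, then $f(\xi)=Df(\hat x)$, so the equality does imply that the pair is tied. For the remaining pairs, choose one small closed walk $\theta$ at $p$ such that $f(\Delta\theta)\ne0$ for each of them. It exists because the effects of small closed walks at $p$ span $V$. Replace $(D,u,u')$ by $(ND,\,u^N\theta,\,u'^{\,N})$. This replaces $\xi$ by $N\xi+\Delta\theta$ and $\eta$ by $N\eta$. For $N$ beyond a small bound, all these pairs have different values of $\tau$, and the earlier properties persist.

**The run.** Begin with $\alpha u^t$ and end with $u'^{\,t}\omega$. For large $t$ these parts meet all requirements. In the first part, for instance, a counter with $\hat x_i\ne0$ stays between $tD\hat x_i$ and $t\xi_i$, up to an error $O(1)$. Here $O(1)$ denotes a small bound independent of $t$.

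The middle part must have multiplicities $\pi-\alpha-\omega+t\gamma$. We repeat $\gamma$, inserting closed walks of total length $O(1)$. After $j$ repetitions the counter vector is
$$t\xi+j(\eta-\xi)+O(1).$$
A moving counter that does not cross is therefore always far. A crossing counter is far unless $j=\tau_it+O(1)$. Group the crossing counters by $\tau_i$. For large $t$, each group can be treated while all other moving counters are of order $t$.

Take a counter $i$ in a group, and assume by symmetry that $\xi_i>0$. Since case 3 does not apply, $\rho$ passes between $K$ and $-K$ in both directions on this counter. If $K\ge\nu$, it follows that $M$-loops of both signs exist. Let $W$ exceed $\nu M$ plus the length of every $M$-loop, and require $K>b+W$.

Take a passage of $\rho$ from $z_i=K$ to $z_i=-K$ that stays within $[-K,K]$. Remove repetitions of the pair formed by the vertex and $z_i$, so that the passage has small length.

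Interrupt the repetitions of $\gamma$ the first time one of them ends with $z_i\le b+W+|\gamma|$. At that point $z_i>b+W$. Let $\beta$ be the closed walk performed so far, and let $\sigma$ be the part of $\rho$ from the entry of the block to the start of the passage. By the congruence in (∗), the walk $\beta^{M-1}\sigma$ has effect congruent to $K-z_i$ modulo $M$ on counter $i$. Hence so does some walk with the same endpoints and length less than $\nu M$. We insert the following closed walk.

1. Follow this short walk, and use $M$-loops to make $z_i$ exactly $K$.
2. Follow the passage.
3. Return to $p$ by a shortest path, and use $M$-loops to bring $z_i$ below $-b-|\gamma|$.

During the passage, the vertex and $z_i$ agree with a configuration of $\rho$. The counters of the group are tied to $i$, so they agree with it too, and they meet their requirements. Before the passage we have $z_i>b$. After it we have $z_i<-b$, including during later repetitions of $\gamma$, each of which has negative effect on $z_i$. At all these times the counters of the group are nonzero. The inserted walk has length $O(1)$.

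Let $\iota$ be the sum of the inserted walks over all groups. For a small $R$, the circulation $\pi-\alpha-\omega-\iota+R\gamma$ is positive on all edges. Perform it in place of the last $R$ repetitions of $\gamma$. At that stage the counter vector is $t\eta+O(1)$, so every moving counter is far. The run now has exactly the required multiplicities. This proves Lemma 3, and with it Lemma 2. □

## 5. Related Work

The property language, the lifting of TCP-nets (Brafman, Domshlak, & Shimony, 2006) to sets, and the parameters $a$ and $k$ are due to Binshtok et al. (2009). Their complexity results concern finding an optimal subset of a given pool. Their nets with only Boolean properties have finitely many profiles, so our lower bounds depend on the integer-valued properties that their language also provides. In their reduction from Vertex Cover, tests are more important than a count. Arcs in that direction are not driving, and Theorem 5 covers such nets.

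Dominance over finite domains was studied by Boutilier et al. (2004), and shown to be PSPACE-complete for general CP-nets by Goldsmith et al. (2008). Prestwich, Rossi, Venable, and Walsh (2005) proposed that improving sequences in a constrained CP-net should pass through feasible outcomes only. Chains of actual sets apply this idea to an infinite space, in which a profile is feasible when some set has it.

The closest earlier question is that of Diller and Hunter (2016), who extend the CI-nets of Bouveret, Endriss, and Lang (2009) to multisets. They ask how large a multiset suffices to contain a sequence of flips. They also illustrate that, in their formalism, acyclic dependencies give an explicit bound. Their statements exchange bundles of goods directly. Here the interaction comes from overlapping properties, and Corollary 1 shows that acyclicity gives no computable bound.

Writing a counter as the difference of two increasing counters is a familiar device (see, e.g., Ibarra, Su, Dang, Bultan, & Kemmerer, 2002), as is combining bounded equations by large weights. Lemma 2 serves only as a tool. We included its proof because the published results we know treat nonnegative counters (Leroux & Schmitz, 2019), additional integer counters without tests (Bizière et al., 2026), or disequality tests on a single counter (Almagor, Cohen, Pérez, Shirmohammadi, & Worrell, 2020; Chistikov, Leroux, Sinclair-Banks, & Waldburger, 2024).

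## 6. Conclusion

We studied which comparisons between sets follow by transitivity from an acyclic generic specification. An optimal subset of a pool can always be computed, yet comparing two single items is Ackermann-complete for CP-nets and undecidable for TCP-nets. Excluding triggers restores decidability, and this condition can be checked by inspecting pairs of arcs. For a system designer, the results mean that a search for chains within a fixed pool is in general incomplete, while chains through arbitrary property vectors assume more than the statements about sets say.

Several questions remain. We have not treated conditional importance arcs. Theorem 3 uses comparisons and large attribute domains, and we do not know the complexity for atomic formulas when all tests are thresholds, or when all attributes are binary. It would also be useful to identify families of properties for which chains of sets and chains of property vectors always give the same order.
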